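\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\begin{document}

\title{Eigenpairs of the Laplacian via inverse iteration\\ with Rayleigh shift: cubic convergence\\ outside a discrete set of initial shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Biezuner, Ercole, Giacchini and Martins proved that inverse iteration with a fixed shift approximates eigenfunctions of the Dirichlet Laplacian uniformly, at a geometric rate. They asked whether the shift can be updated by the Rayleigh quotient. We show that it can, when the linear problems are solved exactly. On any bounded domain and for \emph{every} nonzero starting function in $L^2$, the iteration converges uniformly and cubically to an eigenfunction for all initial shifts outside a set without accumulation points. Near an exceptional shift, the delay before the cubic regime is logarithmic in the distance to it. If the initial shift has a unique nearest eigenvalue among those present in the starting function, that eigenvalue is the limit, provided the shift is held fixed during an explicit number of initial steps. The proof rests on a universal bound: the total variation of the Rayleigh shifts is at most twice the residual at the first update.
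\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^N$ be a bounded domain, with no regularity assumption, and let $u\in L^2(\Omega)\setminus\{0\}$. Denote by $P_t$ the orthogonal projection on the eigenspace of the Dirichlet Laplacian with eigenvalue $t$, and by $\Lambda$ the set of eigenvalues with $P_tu\neq0$. Inverse iteration with shifts $\sigma_n$ is the process
\begin{equation}\label{iter}
\phi_0=u,\qquad
\left\{\begin{array}{ll}
-\Delta\phi_{n+1}-\sigma_n\phi_{n+1}=\phi_n&\text{in }\Omega,\\
\phi_{n+1}=0&\text{on }\partial\Omega.
\end{array}\right.
\end{equation}
Its approximate eigenfunctions are $u_n:=\langle u,\phi_n\rangle\phi_n/\|\phi_n\|_2^2$.

Biezuner, Ercole, Giacchini and Martins \cite{BEGM} studied a constant shift $\sigma_n=\sigma$ which is not an eigenvalue. Suppose that $\Lambda$ has a unique point $\lambda^\sigma$ nearest to $\sigma$, and put
\begin{equation}\label{q}
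q_\sigma:=\frac{|\lambda^\sigma-\sigma|}{\dist(\sigma,\Lambda\setminus\{\lambda^\sigma\})}<1.
\end{equation}
Their main results are that $u_n\to P_{\lambda^\sigma}u$ in $L^2$ and uniformly, and that $\sigma+\phi_n/\phi_{n+1}\to\lambda^\sigma$ on compact sets which avoid the nodal set of the limit. The errors are $O(q_\sigma^n)$. In their last section they leave open whether the method works for the Laplacian when the shift is the Rayleigh quotient $\mathcal R(\phi_n)=\|\nabla\phi_n\|_2^2/\|\phi_n\|_2^2$.

Here we answer this question. We fix an integer $m\geq1$ (the choice $m=1$ is allowed) and an initial shift $\sigma\in\R$, and we take
\begin{equation}\label{shifts}
\sigma_n=\sigma\quad\text{for }n<m,\qquad \sigma_n=\mathcal R(\phi_n)\quad\text{for }n\geq m.
\end{equation}
Algorithm~\ref{alg} is the normalized form of this process. It evaluates the Rayleigh quotient without gradients, as proposed in \cite{BEGM}, and obtains in the same way the residual $r_n=\|\Delta\phi_n+\mathcal R(\phi_n)\phi_n\|_2/\|\phi_n\|_2$.

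\begin{algorithm}[ht]
\caption{Inverse iteration with Rayleigh shift}\label{alg}
\begin{algorithmic}[1]
\STATE $v\leftarrow u/\|u\|_2$, \ $\mu\leftarrow\sigma$
\FOR{$n=1,2,\ldots,n_{\max}$}
\STATE Find $\phi\in H_0^1(\Omega)$ with $-\Delta\phi-\mu\phi=v$
\STATE $\rho\leftarrow\mu+\langle\phi,v\rangle/\|\phi\|_2^2$, \ $r\leftarrow\big(\|\phi\|_2^{-2}-(\rho-\mu)^2\big)^{1/2}$, \ $v\leftarrow\phi/\|\phi\|_2$
\STATE If $n\geq m$, set $\mu\leftarrow\rho$
\ENDFOR
\RETURN $\rho$ (eigenvalue), \ $\langle u,v\rangle v$ (eigenfunction), \ $r$ (residual)
\end{algorithmic}
\end{algorithm}

We assume that the problems (\ref{iter}) are solved exactly. As usual, a shift that falls exactly on a point of $\Lambda$ counts as convergence in finitely many steps. For every $\Omega$, $u$ and $m$ we prove the following.

\begin{enumerate}
\item[(a)] There is a set $E=E(u,m)\subset\R$, \emph{finite in each bounded interval}, such that for every $\sigma\notin E$ the shifts converge to some $\lambda\in\Lambda$, the functions $u_n$ converge uniformly to $P_\lambda u$, and
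\[
\|u_{n+1}-P_\lambda u\|_\infty\leq C\|u_n-P_\lambda u\|_2^3\qquad\text{for large }n.
\]
The set $E$ has a point between any two consecutive points of $\Lambda$, so exceptions cannot be avoided.

\item[(b)] For $\sigma\notin E$ in a bounded interval $J$, a uniform error $\epsilon<1/3$ is reached after at most
\[
\log_3\log\frac1\epsilon+C\Big(1+\log^+\frac1{\dist(\sigma,E)}\Big)
\]
steps, where $C=C(\Omega,u,m,J)$. Neither term can be improved in order of magnitude in general. The quotients $\sigma_n+\phi_n/\phi_{n+1}$ converge to $\lambda$ at a doubly exponential rate, outside a set on which $|P_\lambda u|$ is doubly exponentially small.

\item[(c)] For every $\sigma$, exceptional or not, and every $n\geq m$,
\[
\sum_{j\geq n}|\sigma_{j+1}-\sigma_j|\leq2r_n .
\]

\item[(d)] If $\sigma\notin\Lambda$, the point $\lambda^\sigma$ is unique and $5q_\sigma^m\|u\|_2\leq(1-q_\sigma)\|P_{\lambda^\sigma}u\|_2$, then $\sigma\notin E$ and $\lambda=\lambda^\sigma$.
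\end{enumerate}

By (d), each eigenpair produced in \cite{BEGM} at a geometric rate is produced here at a cubic rate, from the same $u$ and $\sigma$, with an $m$ that does not depend on the accuracy. For smaller $m$ we do not claim that the limit is the nearest eigenvalue.

For symmetric matrices the Rayleigh quotient iteration is classical. Its local cubic convergence goes back to Crandall \cite{Cr} and Ostrowski \cite{Os}. Parlett and Kahan \cite{PK} (see \cite[Theorems 4.8.1 and 4.9.1]{Pa}) proved that the residuals decrease, and that the iterates approach either an eigenvector or the two bisectors of a pair of eigenvectors. The second behavior is unstable, and almost every starting vector leads to the first. See Batterson and Smillie \cite{BS} for the dynamics and Pantazis and Szyld \cite{PS} for the regions of convergence. Szyld \cite{Sz}, who also switches from a fixed shift to the Rayleigh shift, and Beattie and Fox \cite{BF} gave criteria for keeping the iteration in a prescribed interval, using information about the spectrum. Mesh-independent rates near an extreme eigenvalue are in \cite[\S1.7]{Kn}, and a locally cubic variant aimed at interior eigenvalues is in \cite{FGS}. For differential operators, Horning and Townsend \cite{HT} implemented an operator version of the iteration. Li and Li \cite{LL} proved global quadratic convergence, with a Collatz--Wielandt shift and positive starting functions, to the principal eigenpair of the Laplacian on smooth domains.

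Two difficulties separate the matrix theorem from (a). First, the Parlett--Kahan inequality only makes the increments $\sigma_{j+1}-\sigma_j$ square summable. For an unbounded operator this leaves room for the shifts to drift to infinity. Estimate (c) excludes this, and it involves neither a spectral gap nor the norm of the operator. Second, a statement about almost every starting vector says nothing about a prescribed one, such as the function $u\equiv1$ used in \cite{BEGM}. Once $u$ is fixed, only a curve of starting points is available, and it could lie inside the bad set. We exclude this by analytic continuation along the curve. To our knowledge, estimate (c) and the discreteness of $E$ are new for matrices as well.

Section~\ref{def} sets up the iteration. Section~\ref{L2} proves (c) and (d) and classifies the possible limits. Section~\ref{exc} describes $E$, and Section~\ref{unif} establishes uniform convergence, completing (a) and (b). An example is solved explicitly in Section~\ref{ex}, and Section~\ref{final} discusses the scope of the results.

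\section{Definition of the inverse iteration with Rayleigh shift sequence}\label{def}

Functions on $\Omega$ are real valued. Let $A$ be the self-adjoint realization of $-\Delta$ in $L^2(\Omega)$ with Dirichlet condition, and let $\lambda_1>0$ be its least eigenvalue. The set $\Lambda\subset[\lambda_1,\infty)$ has no accumulation point. If it is a single point, then $u$ is an eigenfunction, $u_n=u$ for all $n$, and we put $E=\emptyset$. We assume from now on that $\Lambda$ has at least two points.

For $t\in\Lambda$ let $e_t=P_tu/\|P_tu\|_2$. If $\sigma_n\notin\Lambda$, then (\ref{iter}) has exactly one solution in the closed span of the $e_t$, and we take it as $\phi_{n+1}$. (It is the solution of least norm, and the only solution unless $\sigma_n$ is an eigenvalue.) If $\sigma_n\in\Lambda$, we say that the iteration \emph{terminates}, and we set $\phi_j=P_{\sigma_n}u$ for all $j>n$.

Put $v_n=\phi_n/\|\phi_n\|_2$. For $n\geq1$ we have $v_n\in D(A)$, and we write
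\[
\rho_n=\mathcal R(\phi_n)=\langle Av_n,v_n\rangle,\qquad r_n=\|(A-\rho_n)v_n\|_2,\qquad\delta_n=\rho_{n+1}-\rho_n .
\]
Let $s_n=\|\phi_n\|_2/\|\phi_{n+1}\|_2$ if $\sigma_n\notin\Lambda$, and $s_n=0$ otherwise. In both cases
\begin{equation}\label{step}
(A-\sigma_n)v_{n+1}=s_nv_n .
\end{equation}
Since $(A-\rho_n)v_n$ is orthogonal to $v_n$,
\begin{equation}\label{pyth}
\|(A-\mu)v_n\|_2^2=r_n^2+(\rho_n-\mu)^2\qquad(\mu\in\R).
\end{equation}

As in Akaike's analysis of steepest descent \cite{Ak}, we follow the probability distributions on $\Lambda$ given by the \emph{weights}
\[
w^n=(w^n_t)_{t\in\Lambda},\qquad w_t^n=\langle v_n,e_t\rangle^2 .
\]
Let $X\subset\ell^1(\Lambda)$ be the complex Banach space with norm $\|w\|_X=\sum_tt^2|w_t|$. The functional $\rho(w)=\sum_ttw_t$ is bounded on $X$. Let $\one_t$ be the unit mass at $t$, and let $W\subset X$ consist of the unit masses and of the probability distributions in $X$ with all entries positive. Then $w^n\in W$ and $\rho_n=\rho(w^n)$ for $n\geq1$.

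The weights satisfy $w^{n+1}=S(\sigma_n,w^n)$, where
\begin{equation}\label{S}
S(\mu,w)_t=\frac{(t-\mu)^{-2}w_t}{\sum_{t'\in\Lambda}(t'-\mu)^{-2}w_{t'}}\qquad\text{if }\mu\notin\Lambda,
\end{equation}
and $S(\mu,w)=\one_\mu$ if $\mu\in\Lambda$ and $w_\mu\neq0$. Hence
\[
w^{n+1}=T(w^n)\quad\text{for }n\geq m,\qquad\text{where }T(w):=S(\rho(w),w).
\]
The map $T$ sends $W$ into $W$. Note that $X$, $W$ and $T$ depend on $u$ only through $\Lambda$. The next lemma shows that termination creates no singularity.

\begin{lemma}\label{analytic}
Let $w$ be a probability distribution on $\Lambda$ and let $\mu\in\R$. If $\mu\in\Lambda$, assume $w_\mu>0$. Then $S$ is a holomorphic map from a neighborhood of $(\mu,w)$ in $\C\times\ell^1(\Lambda)$ into $X$. Consequently, for each $n\geq1$, the map $\sigma\mapsto w^n(\sigma)$ is real analytic from all of $\R$ into $X$.
\end{lemma}

\begin{proof}
The sequence $(t/(t-\mu))_t$ is the inverse of $(1-\mu/t)_t$ in the Banach algebra $\ell^\infty(\Lambda)$, so it is holomorphic in $\mu\in\C\setminus\Lambda$. The numerator of (\ref{S}) is therefore holomorphic with values in $X$. The denominator is holomorphic, and it is positive at the given point if $\mu\notin\Lambda$. Near $\mu=\lambda\in\Lambda$, multiply both by $(\lambda-\mu)^2$ and argue in the same way on $\Lambda\setminus\{\lambda\}$. The new denominator equals $w_\lambda>0$ at the given point.

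Each pair $(\sigma_n,w^n)$ satisfies the hypothesis, since either all entries of $w^n$ are positive or $w^n=\one_{\sigma_n}$. The last assertion follows by composition.
\end{proof}

\section{$L^2$-convergence of inverse iteration with Rayleigh shift}\label{L2}

We first recall the inequality of Parlett and Kahan \cite{PK}.

\begin{lemma}\label{mono}
For $n\geq m$ we have $r_{n+1}^2+\delta_n^2=s_n^2\leq r_n^2$. In particular, $r_n$ decreases to a limit $r_\infty\geq0$, and $\delta_n\to0$.
\end{lemma}

\begin{proof}
The equality follows from (\ref{step}) and (\ref{pyth}). Moreover,
\[
s_n=\langle(A-\rho_n)v_{n+1},v_n\rangle=\langle v_{n+1},(A-\rho_n)v_n\rangle\leq r_n.\qedhere
\]
\end{proof}

The following inequality is the key step. It says that each increment of the shift is at least three times the preceding one, up to an error controlled by the decrease of the residual.

\begin{lemma}\label{key}
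For $n\geq m+1$,
\[
3|\delta_{n-1}|\leq|\delta_n|+2(r_{n-1}-r_{n+1}).
\]
\end{lemma}

\begin{proof}
If $r_n=0$, then (\ref{step}) gives $\delta_{n-1}v_n=s_{n-1}v_{n-1}$. This forces $\delta_{n-1}=0$, because otherwise $v_n=\pm v_{n-1}$ and $\rho_n=\rho_{n-1}$. The claim then follows from Lemma~\ref{mono}.

Let $r_n>0$ and set
\[
d=\frac{|\delta_{n-1}|}{r_n},\qquad D=\frac{|\delta_n|}{r_n},\qquad R=\frac{r_{n-1}}{r_n},\qquad s=\frac{s_n}{r_n}\in[0,1],\qquad\kappa=1+d^2 .
\]
Since $r_{n+1}\leq s_n$, it is enough to prove that
\[
G:=D+2(R-s)-3d\geq0 .
\]
Let $v=v_n$ and $B=\pm(A-\rho_n)/r_n$, with the sign chosen so that $B+d=\pm(A-\rho_{n-1})/r_n$. The functions $v$ and $Bv$ are orthonormal.

\emph{The preceding step.} By (\ref{step}), $(B+d)v=\pm\sqrt\kappa\,v_{n-1}$, so $v\in D(B^2)$. We also have $\langle(B+d)v_{n-1},v_{n-1}\rangle=0$ and $\|(B+d)v_{n-1}\|_2=R$. In terms of $M_3=\langle B^2v,Bv\rangle$ and $M_4=\|B^2v\|_2^2$, these two relations read
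\[
M_3+3d+d^3=0,\qquad M_4+4dM_3+6d^2+d^4=\kappa R^2 .
\]
Hence $p:=B^2v+(3d+d^3)Bv-v$ is orthogonal to $v$ and $Bv$, and
\[
\|p\|_2^2=M_4-M_3^2-1=\kappa R^2-\kappa^3 .
\]
Thus $\omega:=R-\kappa\geq0$, and
\[
\|p\|_2^2=\kappa\omega(2\kappa+\omega),\qquad G=D+2\omega+2(1-s)+2d^2-3d .
\]
The quantity $2d^2-3d$ is at least $-9/8$, and it is nonnegative for $d\geq3/2$. So we may assume $\omega\leq1$ and $d\leq3/2$. Using $d^2\leq1+d^3$ and $2d^4\leq3d^3$, we then have
\begin{equation}\label{poly}
\kappa(2\kappa+\omega)\leq3+5d^2+2d^4\leq8(1+d^3).
\end{equation}

\emph{The following step.} By (\ref{step}), one of the functions $y=\pm v_{n+1}$ satisfies $By=sv$. Therefore
\[
\langle y,Bv\rangle=s,\qquad\langle y,B^2v\rangle=0,\qquad s|\langle y,v\rangle|=|\langle y,By\rangle|=D .
\]
Put $x=1-s^2=\|y-sBv\|_2^2$. Since $p$ is orthogonal to $Bv$,
\[
(3d+d^3)s-\langle y,v\rangle=\langle y,p\rangle=\langle y-sBv,p\rangle\leq\sqrt x\,\|p\|_2 .
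\]
Multiply by $s$, and use the arithmetic--geometric mean inequality, (\ref{poly}) and $x\leq1$:
\begin{align*}
(3d+d^3)s^2&\leq D+\sqrt{\omega\,\kappa(2\kappa+\omega)\,s^2x}\\
&\leq D+2\omega+\tfrac18\kappa(2\kappa+\omega)s^2x\leq D+2\omega+s^2x+d^3s^2 .
\end{align*}
This says that $D+2\omega\geq(3d-x)(1-x)$. Also $2(1-s)=x+(1-s)^2\geq x+x^2/4$. Altogether,
\[
G\geq2d^2-3dx+\tfrac54x^2=2\big(d-\tfrac34x\big)^2+\tfrac18x^2\geq0.\qedhere
\]
\end{proof}

We can now describe the iteration for all $u$ and $\sigma$.

\begin{theorem}\label{L2main}
Let $u\in L^2(\Omega)\setminus\{0\}$, $m\geq1$ and $\sigma\in\R$.
\begin{enumerate}
\item[(i)] For every $n\geq m$,
\[
\sum_{j\geq n}|\rho_{j+1}-\rho_j|\leq r_n+r_{n+1}-2r_\infty\leq2r_n .
\]
\item[(ii)] Exactly one of the following alternatives holds.
\begin{enumerate}
\item[(A)] For some $\lambda\in\Lambda$ we have $w^n\to\one_\lambda$ in $X$. In this case $\rho_n\to\lambda$, $r_n\to0$ and $u_n\to P_\lambda u$ in $L^2(\Omega)$.
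\item[(B)] For two consecutive points $a<b$ of $\Lambda$ we have $w^n\to\frac12(\one_a+\one_b)$ in $X$. In this case $\rho_n\to\frac{a+b}2$ and $r_n\to\frac{b-a}2$.
\end{enumerate}
\item[(iii)] For every $n\geq m$, the interval $[\rho_n-2r_n,\rho_n+2r_n]$ contains $\lambda$ in case (A), and both $a$ and $b$ in case (B). In case (A) we also have $|\lambda-\sigma|\leq\sqrt5\,s_{m-1}$.
\item[(iv)] Suppose that $\sigma\notin\Lambda$ has a unique nearest point $\lambda^\sigma$ in $\Lambda$, and that
\[
5q_\sigma^m\|u\|_2\leq(1-q_\sigma)\|P_{\lambda^\sigma}u\|_2,
\]
with $q_\sigma$ as in (\ref{q}). Then (A) holds with $\lambda=\lambda^\sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
Summing Lemma~\ref{key} over the indices $n+1,\ldots,M$ gives
\[
2\sum_{j=n}^{M-1}|\delta_j|\leq|\delta_M|+2(r_n+r_{n+1}-r_M-r_{M+1}).
\]
Letting $M\to\infty$ and using Lemma~\ref{mono}, we obtain (i).

If the iteration terminates, (A) holds. Otherwise all weights are positive. By (i), $\rho_n$ has a finite limit $\rho_\infty$. Let $\Lambda_0$ be the set of the one or two points of $\Lambda$ nearest to $\rho_\infty$, and fix $\lambda\in\Lambda_0$. There are $q<1$ and $n_1\geq m$ such that $|\lambda-\rho_n|\leq q|t-\rho_n|$ for all $n\geq n_1$ and all $t\in\Lambda\setminus\Lambda_0$. By (\ref{S}),
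\[
\sum_{t\notin\Lambda_0}t^2w_t^n\leq\sum_{t\notin\Lambda_0}t^2\frac{w^n_t}{w^n_\lambda}\leq q^{2(n-n_1)}\frac{\|w^{n_1}\|_X}{w_\lambda^{n_1}}\longrightarrow0 .
\]
If $\Lambda_0=\{\lambda\}$, then $w^n\to\one_\lambda$ in $X$. Hence $\pm v_n\to e_\lambda$ in $L^2$ for suitable signs, and $u_n=\langle u,v_n\rangle v_n\to P_\lambda u$. If $\Lambda_0=\{a,b\}$, then $a$ and $b$ are consecutive and $\rho_\infty$ is their midpoint. Since $w_a^n+w_b^n\to1$ and $aw_a^n+bw_b^n\to\rho_\infty$, both weights tend to $1/2$. In either case the limits of $\rho_n=\rho(w^n)$ and $r_n^2=\|w^n\|_X-\rho_n^2$ are as stated. This proves (ii).

By (i), $|\rho_\infty-\rho_n|\leq2(r_n-r_\infty)$, so both numbers $\rho_\infty\pm r_\infty$ lie within $2r_n$ of $\rho_n$. They equal $\lambda$ in case (A), and $a,b$ in case (B). By (\ref{pyth}) and the Cauchy--Schwarz inequality, every point of $[\rho_m-2r_m,\rho_m+2r_m]$ lies within
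\begin{equation}\label{root5}
|\rho_m-\mu|+2r_m\leq\sqrt5\,\|(A-\mu)v_m\|_2
\end{equation}
of any given $\mu\in\R$. Taking $\mu=\sigma$ and using (\ref{step}) completes (iii).

For (iv), let $g=\dist(\sigma,\Lambda\setminus\{\lambda^\sigma\})$. We have $\phi_m=\sum_t(t-\sigma)^{-m}P_tu$, and $|t-\lambda^\sigma|\leq2|t-\sigma|$ for $t\in\Lambda$. Therefore
\[
\|(A-\lambda^\sigma)\phi_m\|_2\leq2g^{1-m}\|u\|_2,\qquad\|\phi_m\|_2\geq(q_\sigma g)^{-m}\|P_{\lambda^\sigma}u\|_2 .
\]
By the hypothesis, the right-hand side of (\ref{root5}) with $\mu=\lambda^\sigma$ is at most $\frac2{\sqrt5}(1-q_\sigma)g$. All other points of $\Lambda$ are at distance at least $(1-q_\sigma)g$ from $\lambda^\sigma$. None of them lies in $[\rho_m-2r_m,\rho_m+2r_m]$, and (iv) follows from (iii).
\end{proof}

\section{The exceptional shifts}\label{exc}

Let $E=E(u,m)$ be the set of $\sigma\in\R$ for which (B) holds. For $\sigma\notin E$, let $\lambda(\sigma)$ be the eigenvalue in (A). To describe $E$ we study $T$ near the two kinds of limit. The first lemma is the classical cubic estimate, in a form suited to an unbounded operator. For $\lambda\in\Lambda$ and $w\in X$, put
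\[
\varepsilon_\lambda(w)=\sum_{t\neq\lambda}t^2|w_t| .
\]

\begin{lemma}\label{sink}
For each $\lambda\in\Lambda$ there are $C_\lambda,\eta_\lambda>0$ such that $T$ maps $U_\lambda:=\{w\in W:\varepsilon_\lambda(w)<\eta_\lambda\}$ into itself, and every $w\in U_\lambda$ satisfies
\begin{gather}
w_\lambda\geq\tfrac34,\qquad|\rho(w)-\lambda|\leq C_\lambda\varepsilon_\lambda(w),\qquad T(w)_t\leq t^{-2}w_t\quad(t\neq\lambda),\label{sink1}\\
\varepsilon_\lambda(Tw)\leq C_\lambda\varepsilon_\lambda(w)^3,\qquad\varepsilon_\lambda(T^jw)\leq4^{-3^j}\quad(j\geq0).\label{sink2}
\end{gather}
In particular, $T^jw\to\one_\lambda$ in $X$.
\end{lemma}

\begin{proof}
Let $w\in W$, and write $\varepsilon=\varepsilon_\lambda(w)$ and $\rho=\rho(w)$. Constants in this proof depend only on $\Lambda$ and $\lambda$. We have $1-w_\lambda\leq C\varepsilon$ and $|\rho-\lambda|\leq\sum_t|t-\lambda|w_t\leq C\varepsilon$. There is $c>0$ with $|t-\lambda|\geq2ct$ for all $t\in\Lambda\setminus\{\lambda\}$. So for small $\varepsilon$ we have $w_\lambda\geq3/4$ and $|t-\rho|\geq ct$, whence
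\[
T(w)_t\leq\frac{T(w)_t}{T(w)_\lambda}=\frac{(\lambda-\rho)^2}{(t-\rho)^2}\frac{w_t}{w_\lambda}\leq C\varepsilon^2t^{-2}w_t\qquad(t\neq\lambda).
\]
This also holds when $\rho=\lambda$. Summation gives $\varepsilon_\lambda(Tw)\leq C\varepsilon^3$. Let $C_\lambda\geq1$ exceed all these constants $C$, and choose $\eta_\lambda$ so small that the above applies and $C_\lambda\eta_\lambda^2\leq1/16$. Then $U_\lambda$ is invariant and (\ref{sink1}) holds. The numbers $y_j=\sqrt{C_\lambda}\,\varepsilon_\lambda(T^jw)$ satisfy $y_0\leq1/4$ and $y_{j+1}\leq y_j^3$, which gives the last inequality.
\end{proof}

Near a limit of type (B), the orbits which converge to it are described by one analytic equation. All other nearby orbits are of type (A).

\begin{lemma}\label{saddle}
Let $a<b$ be consecutive points of $\Lambda$ and let $\bar w=\frac12(\one_a+\one_b)$. There are an open neighborhood $V$ of $\bar w$ in $X$, a holomorphic function $\Theta:V\to\C$ and a constant $C$ such that, for $w\in V\cap W$:
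\begin{enumerate}
\item[(i)] if $\Theta(w)=0$, then $T^nw\to\bar w$;
\item[(ii)] if $\Theta(w)\neq0$, then $T^nw\in U_a\cup U_b$ for some $n\leq C+\log_2(1/|\Theta(w)|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Coordinates.} Let $Z=\{z\in X:z_a=z_b=0\}$. When $w_a,w_b>0$, set
\[
\xi=\tfrac12\log(w_b/w_a),\qquad z=(w_aw_b)^{-1/2}(w-w_a\one_a-w_b\one_b)\in Z .
\]
These functions are holomorphic near $\bar w$. A probability distribution is recovered from its coordinates by
\[
w=\Phi(\xi,z):=\frac{\exp(-\xi)\one_a+\exp(\xi)\one_b+z}{2\cosh\xi+\sum_tz_t}.
\]
Write $\rho=\rho(\Phi(\xi,z))$. As long as $a<\rho<b$, formula (\ref{S}) shows that $T$ acts in these coordinates as
\[
F(\xi,z)=\Big(\xi+\log\frac{\rho-a}{b-\rho},\ \Big(\frac{(\rho-a)(b-\rho)}{(t-\rho)^2}\,z_t\Big)_{t\neq a,b}\Big).
\]
The map $F$ is holomorphic near each point of $\R\times\{0\}$. For $z=0$ we have $(\rho-a)/(b-\rho)=\exp(2\xi)$, so $F(\xi,0)=(3\xi,0)$. We may thus write
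\[
F(\xi,z)=\big(3\xi+f(\xi,z),\,h(\xi,z)\big),\qquad f(\xi,0)=0,\quad h(\xi,0)=0 .
\]
The operator $D_zh(0,0)$ multiplies $z_t$ by $(b-a)^2/(2t-a-b)^2$. Its norm is less than $1$, because $\Lambda\setminus\{a,b\}$ is at positive distance from $[a,b]$.

Use on $Z$ the norm $|z|=K\|z\|_X$, with $K$ so large that $D_zf(0,0)$ has norm at most $1/2$, and put $|(\xi,z)|=\max\{|\xi|,|z|\}$. By continuity of the derivatives, there are $\beta\in(0,1/2]$ and $q\in[2/3,1)$ such that, on the complex ball $\mathcal B=\{|(\xi,z)|\leq\beta\}$, the maps $f$ and $h$ are Lipschitz with constants $1$ and $q$, and $a<\operatorname{Re}\rho<b$. In particular,
\begin{equation}\label{fh}
|f(\xi,z)|\leq|z|,\qquad|h(\xi,z)|\leq q|z|\qquad\text{on }\mathcal B .
\end{equation}

\emph{The stable orbits.} We use the standard construction of a stable manifold in a space of sequences (see \cite{Ir}). Fix $\zeta\in Z$ with $|\zeta|<\beta$. On the sequences $(\xi_n,z_n)_{n\geq0}$ with $\sup_n|(\xi_n,z_n)|\leq|\zeta|$, consider the map given by
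\[
\tilde\xi_n=\tfrac13\big(\xi_{n+1}-f(\xi_n,z_n)\big),\qquad\tilde z_0=\zeta,\qquad\tilde z_{n+1}=h(\xi_n,z_n).
\]
It preserves this set of sequences and is a $q$-contraction in the supremum norm. Its fixed point $(\xi_n^*,z_n^*)_n$ is an orbit of $F$ in $\mathcal B$ with $z^*_0=\zeta$. The successive approximations starting from $0$ have components holomorphic in $\zeta$, and they converge uniformly for $|\zeta|<\beta$. Hence $\gamma(\zeta):=\xi_0^*$ is holomorphic. By (\ref{fh}), $z_n^*\to0$ and $\limsup|\xi_n^*|\leq\frac13\limsup|\xi_n^*|$, so the orbit tends to $0$.

Define $\Theta(w)=\xi-\gamma(z)$. Take for $V$ a neighborhood of $\bar w$ on which $|\xi|<\beta$ and $|z|<\beta_1$, where $\beta_1\in(0,\beta)$ is chosen below. Then (i) holds.

\emph{The other orbits.} Let $w\in V\cap W$ have coordinates $(\xi_0,z_0)$, and suppose $\Theta(w)\neq0$. Compare its orbit $(\xi_n,z_n)$ with the stable orbit for $\zeta=z_0$. If $(\xi_n,z_n)\in\mathcal B$ and $|z_n-z_n^*|\leq|\xi_n-\xi_n^*|$, the Lipschitz bounds give
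\[
|\xi_{n+1}-\xi_{n+1}^*|\geq2|\xi_n-\xi_n^*|,\qquad|z_{n+1}-z_{n+1}^*|\leq q|\xi_n-\xi_n^*| .
\]
By induction, $2^n|\Theta(w)|\leq|\xi_n-\xi_n^*|\leq2\beta\leq1$ as long as the orbit stays in $\mathcal B$. So it first leaves $\mathcal B$ at a time $n\leq1+\log_2(1/|\Theta(w)|)$. By (\ref{fh}), at that time
\begin{equation}\label{exit}
\beta\leq|\xi_n|\leq4\beta,\qquad|z_n|<\beta_1 .
\end{equation}

Choose $j$ so large that, for all real $\xi$ with $|\xi|\geq\beta$, the point $\Phi(F^j(\xi,0))=\Phi(3^j\xi,0)$ lies in the open set $O=\{\varepsilon_a<\eta_a\}\cup\{\varepsilon_b<\eta_b\}$. The set $\{\xi\in\R:\beta\leq|\xi|\leq4\beta\}$ is compact. Hence, for $\beta_1$ small enough, every real point satisfying (\ref{exit}) has $j$ further iterates under $F$, along which $a<\rho<b$, and $\Phi$ maps the last of them into $O$. The numbers $j$ and $\beta_1$ do not depend on $w$. Thus $T^{n+j}w\in O\cap W=U_a\cup U_b$, which is (ii).
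\end{proof}

For $\sigma\notin E$, the cubic regime begins at the time
\[
\nu(\sigma):=\min\{n\geq m:w^n(\sigma)\in U_{\lambda(\sigma)}\}.
\]
We compare it with $L(\sigma):=1+\log^+\big(1/\dist(\sigma,E)\big)$.

\begin{theorem}\label{Emain}
Let $u\in L^2(\Omega)\setminus\{0\}$ and $m\geq1$.
\begin{enumerate}
\item[(i)] The set $E$ has finitely many points in each bounded interval.
\item[(ii)] The function $\lambda(\cdot)$ is constant on each component of $\R\setminus E$. Every $t\in\Lambda$ lies outside $E$ and satisfies $\lambda(t)=t$. Between any two consecutive points of $\Lambda$ there is a point of $E$.
\item[(iii)] For each bounded interval $J$ there is $C=C(\Omega,u,m,J)$ such that
\[
C^{-1}L(\sigma)\leq\nu(\sigma)\leq C\,L(\sigma)\qquad\text{for all }\sigma\in J\setminus E .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\sigma_*\notin E$. By Lemma~\ref{analytic}, $w^{\nu(\sigma_*)}(\sigma)\in U_{\lambda(\sigma_*)}$ for all $\sigma$ near $\sigma_*$. By Lemma~\ref{sink}, it follows that $\R\setminus E$ is open, and that on this set $\lambda(\cdot)$ is locally constant and $\nu$ is locally bounded. If $\sigma=t\in\Lambda$, the iteration terminates at once, so $t\notin E$ and $\lambda(t)=t$. Distinct points of $\Lambda$ therefore lie in distinct components of $\R\setminus E$. This proves (ii). (The last argument is the familiar connectedness obstruction for continuous shift strategies; compare \cite{LST}.)

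Now let $\sigma_*\in E$, with $w^n(\sigma_*)\to\bar w$. Take $V$ and $\Theta$ from Lemma~\ref{saddle}, and $n_1\geq m$ with $w^{n_1}(\sigma_*)\in V$. On an open interval $I\ni\sigma_*$ the function
\[
\chi(\sigma)=\Theta(w^{n_1}(\sigma))
\]
is defined and real analytic, and $E\cap I=\{\chi=0\}$ by Lemma~\ref{saddle}. So each point of $E$ is either isolated in $E$ or interior to $E$. A point in the closure of the interior of $E$ belongs to the closed set $E$ and is not isolated, so it is interior. The interior of $E$ is thus both open and closed in $\R$. It is not all of $\R$, by (ii), so it is empty. Hence $E$ is a closed set of isolated points, which proves (i).

It suffices to prove (iii) near each point $\sigma_*$ of the compact set $\overline J$. If $\sigma_*\notin E$, both $\nu$ and $L$ are bounded near $\sigma_*$ and are at least $1$. Let $\sigma_*\in E$. By (i), near $\sigma_*$ we have $\dist(\sigma,E)=|\sigma-\sigma_*|$, and $\chi$ has a zero of some finite order $l$ at $\sigma_*$. Thus $|\chi(\sigma)|\geq c|\sigma-\sigma_*|^l$, and Lemma~\ref{saddle} gives
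\[
\nu(\sigma)\leq C+l\log_2(1/|\sigma-\sigma_*|).
\]

For the lower bound, note that $T$ is holomorphic near $\bar w$ by Lemma~\ref{analytic}. So it is Lipschitz, with some constant $M>1$, on a ball in $X$ of center $\bar w$ and radius $2\beta_2$. We take $\beta_2$ so small that all entries of the elements of this ball have modulus less than $3/4$. The ball then meets no $U_\lambda$. Choose $n_2\geq m$ with $\|w^n(\sigma_*)-\bar w\|_X<\beta_2$ for all $n\geq n_2$. By Lemma~\ref{analytic} and induction on $j$, for $\sigma$ near $\sigma_*$,
\[
\|w^{n_2+j}(\sigma)-w^{n_2+j}(\sigma_*)\|_X\leq CM^j|\sigma-\sigma_*|
\]
as long as the right-hand side is less than $\beta_2$. For all such $j$ we have $\nu(\sigma)>n_2+j$, because the sets $U_\lambda$ are invariant. Hence $\nu(\sigma)\geq\log_M\big(\beta_2/(C|\sigma-\sigma_*|)\big)$.
\end{proof}

The same argument applies when no initial shift is supplied and the Rayleigh quotient is used from the very first step.

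\begin{corollary}\label{pure}
Let $u\in H_0^1(\Omega)$ and let $e$ be any Dirichlet eigenfunction. For all but countably many $\tau\in\R$, the iteration (\ref{iter}) started from $u+\tau e$, with $\sigma_n=\mathcal R(\phi_n)$ for all $n\geq0$, satisfies (A).
\end{corollary}

\begin{proof}
This is the process (\ref{shifts}) with $m=1$ and $\sigma=\mathcal R(u+\tau e)$. Let $\lambda$ be the eigenvalue of $e$, and let $I$ be either of the open half-lines with endpoint $-\langle u,e\rangle/\|e\|_2^2$. For $\tau\in I$, the set $\Lambda$ associated with $u+\tau e$ contains $\lambda$ and does not depend on $\tau$. We may assume $\Lambda\neq\{\lambda\}$. By Lemma~\ref{analytic}, the curve
\[
\tau\mapsto w^1(\tau)=S\big(\mathcal R(u+\tau e),w^0(\tau)\big)\in W
\]
is real analytic on $I$. As $|\tau|\to\infty$ it tends in $X$ to $S(\lambda,\one_\lambda)=\one_\lambda$, so (A) holds for large $|\tau|$. The proof of Theorem~\ref{Emain}(i) uses only that the weights form a real analytic curve in $W$ on an open interval, and that (A) holds at one point of the curve. Hence the $\tau\in I$ for which (B) holds have no accumulation point in $I$.
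\end{proof}

\section{Uniform convergence of inverse iteration with Rayleigh shift}\label{unif}

Fix an integer $k>N/4$. The following standard estimate needs no regularity of $\partial\Omega$.

\begin{lemma}\label{sup}
Every $\psi\in D(A^k)$ is continuous in $\Omega$, and $\|\psi\|_\infty\leq C\|A^k\psi\|_2$ with $C=C(N,k,\lambda_1)$.
\end{lemma}

\begin{proof}
The Dirichlet heat kernel of $\Omega$ is nonnegative and is bounded by the heat kernel of $\R^N$ \cite[\S2.1]{Da}. By the Cauchy--Schwarz inequality, $\|\exp(-sA)\|_{L^2\to L^\infty}\leq(8\pi s)^{-N/4}$. Since $k>N/4$, the formula
\[
(1+A)^{-k}=\frac1{(k-1)!}\int_0^\infty s^{k-1}\exp(-s)\exp(-sA)\,ds
\]
gives $\|\psi\|_\infty\leq C\|(1+A)^k\psi\|_2\leq C(1+1/\lambda_1)^k\|A^k\psi\|_2$. In particular the eigenfunction expansion of $\psi$ converges uniformly, so $\psi$ is continuous.
\end{proof}

Together with Theorem~\ref{Emain}, the next statement is our main result.

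\begin{theorem}\label{main}
Let $\Omega$ be a bounded domain, $u\in L^2(\Omega)\setminus\{0\}$, $m\geq1$, and let $J$ be a bounded interval. There is $C=C(\Omega,u,m,J)$ with the following property. For each $\sigma\in J$ outside the finite set $E\cap J$, there is an integer $n_0\leq C\,L(\sigma)$ such that, with $\lambda=\lambda(\sigma)$ and $\theta_n=2^{-3^{n-n_0}}$:
\begin{enumerate}
\item[(i)] For all $n\geq n_0$,
\[
\|u_n-P_\lambda u\|_\infty\leq C\theta_n,\qquad|\mathcal R(\phi_n)-\lambda|\leq C\theta_n^2 .
\]
\item[(ii)] If $n\geq n_0$ and $\sigma_n\notin\Lambda$, then at every $x\in\Omega$ with $|P_\lambda u(x)|\geq C\theta_{n+1}$ we have $\phi_{n+1}(x)\neq0$ and
\[
\Big|\sigma_n+\frac{\phi_n(x)}{\phi_{n+1}(x)}-\lambda\Big|\leq\frac{C\theta_{n+1}}{|P_\lambda u(x)|}.
\]
\item[(iii)] There is a constant $C'$, which may also depend on $\sigma$, such that for all large $n$
\[
\|u_{n+1}-P_\lambda u\|_\infty\leq C'\|u_n-P_\lambda u\|_2^3\leq C'|\Omega|^{3/2}\|u_n-P_\lambda u\|_\infty^3 .
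\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{Emain}, $\lambda(\cdot)$ takes finitely many values on $J\setminus E$. Constants which depend on $\lambda$ can therefore be chosen uniformly in $\sigma$. Put $n_0=\nu(\sigma)+k$, so that $n_0\leq C\,L(\sigma)$ by the same theorem.

For $n\geq\nu(\sigma)$ we have $w^n\in U_\lambda$. Hence $\phi_n$ is a nonzero multiple of $e_\lambda+\psi_n$, where $\psi_n$ is orthogonal to $e_\lambda$ and
\begin{equation}\label{psi}
\|A^j\psi_n\|_2^2=\frac1{w_\lambda^n}\sum_{t\neq\lambda}t^{2j}w_t^n,\qquad\|\psi_n\|_2^2\leq\tfrac13 .
\end{equation}
For $n\geq n_0$, apply the last inequality of (\ref{sink1}) $k$ times, and then (\ref{sink2}):
\[
\|A^{k+1}\psi_n\|_2^2\leq2\,\varepsilon_\lambda(w^{n-k})\leq2\theta_n^2 .
\]
Since $A\geq\lambda_1>0$, Lemma~\ref{sup} yields
\begin{equation}\label{psiinf}
\|A^k\psi_n\|_2+\|\psi_n\|_\infty+\|A\psi_n\|_\infty\leq C\theta_n .
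\end{equation}

Let $\alpha=\|P_\lambda u\|_2$. By the definition of $u_n$,
\begin{equation}\label{un}
u_n-P_\lambda u=(\alpha_n-\alpha)e_\lambda+\alpha_n\psi_n,\qquad\alpha_n=\frac{\alpha+\langle u,\psi_n\rangle}{1+\|\psi_n\|_2^2}.
\end{equation}
Here $|\alpha_n|\leq\|u\|_2$ and $|\alpha_n-\alpha|\leq2\|u\|_2\|\psi_n\|_2$. Applying Lemma~\ref{sup} to $e_\lambda$ and $\psi_n$, we get
\begin{equation}\label{uninf}
\|u_n-P_\lambda u\|_\infty\leq C\|A^k\psi_n\|_2 .
\end{equation}
With (\ref{psiinf}), this gives the first inequality in (i). The second follows from (\ref{sink1}) and (\ref{sink2}).

If $\sigma_n\notin\Lambda$, then $\phi_n=(A-\sigma_n)\phi_{n+1}$. Therefore, wherever $\phi_{n+1}\neq0$,
\[
\sigma_n+\frac{\phi_n}{\phi_{n+1}}-\lambda=\frac{(A-\lambda)\phi_{n+1}}{\phi_{n+1}}=\frac{(A-\lambda)\psi_{n+1}}{e_\lambda+\psi_{n+1}} .
\]
At points where $|e_\lambda|\geq2\|\psi_{n+1}\|_\infty$, the last denominator has modulus at least $|e_\lambda|/2$. So (ii) follows from (\ref{psiinf}).

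If the iteration terminates, then $u_n=P_\lambda u$ for large $n$ and (iii) is trivial. Suppose it does not, and let constants now depend on $\sigma$. Fix $t_*\in\Lambda\setminus\{\lambda\}$. The shifts are bounded, so there is $t_0>\lambda$ such that $|t-\rho_n|\geq|t_*-\rho_n|$ for all $t>t_0$ and $n\geq n_0$. For such $t$, the ratio $w_t^n/w_{t_*}^n$ is nonincreasing in $n\geq n_0$, by (\ref{S}). Consequently
\[
\sum_{t>t_0}t^{2k}w_t^n\leq\frac{w_{t_*}^n}{w_{t_*}^{n_0}}\sum_{t>t_0}t^{2k}w_t^{n_0}\leq Cw_{t_*}^n ,
\]
the last sum being finite by (\ref{psi}) and (\ref{psiinf}). Adding the terms with $t\leq t_0$, $t\neq\lambda$, we obtain $\|A^k\psi_n\|_2\leq C\|\psi_n\|_2$. Thus the three quantities $\|\psi_n\|_2$, $\varepsilon_\lambda(w^n)^{1/2}$ and $\|A^k\psi_n\|_2$ are comparable, uniformly in $n\geq n_0$. By (\ref{uninf}) and (\ref{sink2}),
\[
\|u_{n+1}-P_\lambda u\|_\infty\leq C\varepsilon_\lambda(w^{n+1})^{1/2}\leq C\varepsilon_\lambda(w^n)^{3/2}\leq C\|\psi_n\|_2^3 .
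\]
Finally, (\ref{un}) gives $\|u_n-P_\lambda u\|_2\geq|\alpha_n|\,\|\psi_n\|_2$, and $\alpha_n\to\alpha>0$. This proves (iii).
\end{proof}

\section{An example on the unit interval}\label{ex}

Let $\Omega=(0,1)$ and $u(x)=\sin\pi x+\sin2\pi x$. Then $\Lambda=\{a,b\}$ with $a=\pi^2$ and $b=4\pi^2$. For $\sigma\notin\Lambda$, the coordinate $\xi_n=\frac12\log(w_b^n/w_a^n)$ of Lemma~\ref{saddle} is
\[
\xi_n=m\,3^{n-m}\log\Big|\frac{\sigma-a}{\sigma-b}\Big|\qquad(n\geq m).
\]
So $E=\{5\pi^2/2\}$, which is the one point that Theorem~\ref{Emain}(ii) requires. For $\sigma\notin E\cup\Lambda$, the error in (\ref{un}) is eventually comparable to
\[
\|\psi_n\|_2=\exp(-|\xi_n|)=q_\sigma^{\,m3^{n-m}},
\]
whereas the fixed shift gives $q_\sigma^n$. In particular, the order $3$ in Theorem~\ref{main} cannot be raised.

We also have $\rho_n=\frac{a+b}2+\frac{b-a}2\tanh\xi_n$ and $r_n=(b-a)/(2\cosh\xi_n)$, so that
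\[
|\lambda(\sigma)-\rho_m|=q_\sigma^m\,r_m .
\]
Since $q_\sigma\to1$ as $\sigma\to5\pi^2/2$, the bound $2r_n$ in Theorem~\ref{L2main}(i) cannot be replaced by $cr_n$ with $c<1$. We do not know the best constant in $[1,2]$.

\section{Final comments}\label{final}

Lemmas~\ref{mono} and~\ref{key} use only the relation (\ref{step}) and the symmetry of $A$. Hence Theorem~\ref{L2main}(i) holds for the Rayleigh quotient iteration of any self-adjoint operator, whatever its spectrum, provided the iterates exist and the first one lies in the domain. The remaining results of Sections~\ref{def}--\ref{exc} hold for any self-adjoint operator which is bounded below and has compact resolvent, after adding a constant to make it positive. They apply, in particular, to Hermitian matrices. The only further property of the Laplacian that we used is Lemma~\ref{sup}.

The constants in Theorem~\ref{L2main} are absolute. Those in Theorems~\ref{Emain} and~\ref{main} come from compactness and are not explicit, and we give no bound for the number of points of $E$ in a given interval. Discretization and rounding errors are outside the scope of this paper.

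The preliminary experiments with Rayleigh shifts mentioned in \cite{BEGM} did not indicate convergence to the intended eigenvalues. Our results show what can go wrong for the exact iteration. Outside a discrete set of initial shifts, the only possible failure is convergence to another eigenvalue present in $u$. That eigenvalue lies within $2r_m$ of $\mathcal R(\phi_m)$, and both numbers are computed by Algorithm~\ref{alg}. When the nearest eigenvalue is unique, this failure is removed by taking $m$ as in Theorem~\ref{L2main}(iv).

\end{document}
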